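# Deterministic Binary Embedding of the Whole Sphere in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary embedding represents unit vectors by bit strings so that Hamming distance tracks angle. The standard fast constructions are random, take order $n\log n$ operations, and restrict the number of points. We remove all three limitations at once. For every fixed $\delta\in(0,1/2)$ we construct, in deterministic polynomial time, a map from the whole sphere $\mathcal S^{n-1}$ to $\{\pm1\}^k$ with distortion $\delta$ and $k=O(\delta^{-3}n)$. It is evaluated by a circuit over the reals of size $e^{O(1/\delta)}n$ and logarithmic depth. A variant uses $O(\delta^{-5}n)$ bits and has size $\delta^{-O(1)}n$.

The map is not the sign of a linear transform. Its first layer is nonlinear, preserves inner products to within $\varepsilon$, and sends every unit vector to a vector in $\mathbb R^{4n}$ with entries at most $e^{O(1/\sqrt\varepsilon)}/\sqrt n$. For small $\varepsilon$ and large $n$, we show that this is optimal among all maps into $\mathbb R^{4n}$, up to the constant in the exponent.

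## 1 Introduction

Let $\mathrm{ang}(x,y)\in[0,1]$ be the angle between two nonzero vectors, divided by $\pi$. A map $f$ into the Hamming cube $\{\pm1\}^k$ has *distortion $\delta$* on a set $T\subset\mathbb R^n\setminus\{0\}$ if
$$\big|\,k^{-1}\|f(x),f(y)\|_H-\mathrm{ang}(x,y)\,\big|\le\delta\qquad\text{for all }x,y\in T,$$
where $\|\cdot,\cdot\|_H$ is the Hamming distance. The benchmark is $f(x)=\mathrm{sgn}(Gx)$ with a Gaussian matrix $G$. It needs $k\sim\delta^{-2}\log N$ bits for $N$ points and $k\sim\delta^{-2}n$ bits for the whole sphere [20, 21]. It also needs $kn$ random numbers, and $kn$ operations per point.

Oymak [19] analyzed a faster map built from a random circulant matrix. His argument has two steps.

- Sets of small *coherence*, meaning that the points and their normalized differences have small $\ell_\infty$ norm, are embedded with $k\sim\delta^{-3}\log N$ bits.
- A randomized Hadamard layer reduces the coherence of an arbitrary set.

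The resulting guarantee holds roughly for $\log N\lesssim n^{1/3}$. He asked whether fast embedding is possible in the linear regime $\log N\sim k\sim n$, whether it extends to continuous sets, and whether the extra random layer can be dropped.

The two-step plan meets an obstacle in this regime. A linear isometry from $\mathbb R^n$ to $\mathbb R^m$ has a row of norm at least $\sqrt{n/m}$. If $m=O(n)$, some unit vector therefore has an image with an entry of constant size. We show that the obstacle disappears if the first layer may be nonlinear. The plan can then be carried out on the whole sphere, without randomness, and with $O(n)$ operations at any fixed distortion.

**Contributions:** Our main result is a deterministic binary embedding of $\mathcal S^{n-1}$ whose length and circuit size are both linear in $n$ for fixed $\delta$. It rests on a coherence theorem: an explicit circuit of linear size gives every unit vector coherence $O_\varepsilon(n^{-1/2})$, while changing inner products by at most $\varepsilon$. We also prove a lower bound that matches the dependence of this coherence on $\varepsilon$.

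### 1.1 Related Literature

**• Fast random embeddings.** Circulant and Toeplitz binary embeddings were studied in [7, 19, 28, 29]. Dirksen, Mendelson and Stollenwerk [8] use a double circulant matrix with random thresholds to preserve Euclidean distances on general sets. Their map costs $O(n\log n)$, and their guarantee requires $k\le n/\mathrm{polylog}(n)$. Cherapanamjeri and Nelson [6] show that $n\,\mathrm{polylog}(n)$ rows of randomized Hadamard transforms imitate Gaussian rows on the whole ball. For recent work on Hadamard sketches see [16, 26]. All these maps are random and cost at least order $n\log n$ on the whole sphere.

**• Explicit Euclidean sections.** The closest deterministic results concern linear embeddings of $\ell_2^n$ into $\ell_1$. Indyk [13] obtains a near isometry in dimension $n^{1+o(1)}$. Guruswami, Lee and Razborov [11] obtain dimension $O(n)$, with a distortion that grows with $n$. Indyk and Szarek [14] obtain a near isometry in dimension $O_\gamma(n)$ from $n^\gamma$ random bits. None of these combines linear dimension, small distortion and no randomness.

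**• Borrowed ideas.** Slowly turning logarithmic spirals are a classical source of almost isometries [15, 18], and were used for nonlinear dimension reduction in [17]. Hashing sparse vectors by maxima appears in [24]. Our collision count is from [3], and our cascade of shrinking expanders is modeled on Spielman's codes [25]. Balancing energy across blocks and then embedding each block is Indyk's strategy [13]. We implement it using the constructions of [1] and [30]. The dyadic step in our lower bound is in the spirit of [9].

## 2 Main results

We first fix the model of computation. As in operation counts for the Fourier transform, real arithmetic is exact.

**Definition 2.1.** A *circuit* is an acyclic network of two-input gates. Each gate computes either $\max\{u,v\}$ or $au+bv+c$, with fixed real algebraic coefficients. The *size* is the number of gates. A family of circuits with $n$ inputs is *explicit* if a deterministic algorithm writes it down in time $Bn^C$, where $C$ is absolute and $B$ depends only on the parameters other than $n$.

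Below, $n\ge2$, and $c,C$ denote positive absolute constants that may change between occurrences.

**Theorem 2.2.** *Let $\delta\in(0,1/2)$. There is an explicit circuit $F:\mathbb R^n\to\mathbb R^k$ such that $f=\mathrm{sgn}\circ F$ satisfies*
$$\big|\,k^{-1}\|f(x),f(y)\|_H-\mathrm{ang}(x,y)\,\big|\le\delta\qquad\text{for all }x,y\in\mathcal S^{n-1}.$$
*It can be chosen to obey either of the following:*

*(a) $k\le C\delta^{-3}n$, and the size is at most $e^{C/\delta}n$.*

*(b) $k\le C\delta^{-5}n$, and the size is at most $\delta^{-C}n$.*

*In both cases the depth is at most $C\log n+C_\delta$, where $C_\delta$ depends only on $\delta$.*

For small $\delta$, the dependence of length and size on $n$ is optimal. Indeed, $2^{cn}$ well separated points need distinct codes, and every input coordinate must be read.

The circuit has the form $F(x)=A\Psi(x)$, where $A$ is a sparse matrix and $\Psi$ is the following replacement for the Hadamard layer.

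**Theorem 2.3.** *Let $\varepsilon\in(0,1/2)$. There is an explicit circuit $\Psi:\mathbb R^n\to\mathbb R^m$ with $n\le m\le4n$, size at most $\varepsilon^{-C}n$ and depth at most $C\log n$, such that*
$$|\langle\Psi(x),\Psi(y)\rangle-\langle x,y\rangle|\le\varepsilon\qquad\text{for all }x,y\in\mathcal S^{n-1},\tag{2.1}$$
*and $\|\Psi(x)\|_\infty\le e^{C/\sqrt\varepsilon}/\sqrt m$ for all $x\in\mathcal S^{n-1}$.*

The exponential factor is unavoidable, even without explicitness, speed or continuity.

**Theorem 2.4.** *Let $m\ge n$ and $0<\varepsilon\le1/50$. Every map $\Psi:\mathcal S^{n-1}\to\mathbb R^m$ satisfying (2.1) obeys*
$$\sup_x\|\Psi(x)\|_\infty\ \ge\ c\sqrt{\frac nm}\,\min\Big\{1,\ \frac1{\sqrt m}\exp\Big(c\sqrt{\frac n{m\varepsilon}}\Big)\Big\}.$$

For $\varepsilon\le1/50$, the least coherence of a map into $\mathbb R^{4n}$ satisfying (2.1) therefore lies between $c\min\{1,e^{c/\sqrt\varepsilon}/\sqrt n\}$ and $\min\{1,e^{C/\sqrt\varepsilon}/\sqrt n\}$.

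If random subsampling of the output is allowed, as in [19], we recover the Gaussian bit count for any number of points.

**Corollary 2.5.** *Let $f$ be either map of Theorem 2.2, and fix a set $T\subset\mathcal S^{n-1}$ of $N$ points, $2\le N\le\infty$. Keep $k'\ge C\delta^{-2}\min\{\log N,n\}$ coordinates of $f$, chosen independently and uniformly. With probability at least $1-e^{-c\delta^2k'}$, the resulting map has distortion $2\delta$ on $T$.*

**Proof.** If $\log N\le n$, apply Hoeffding's inequality to each pair and take a union bound. Otherwise, apply Lemma A.3 to the uniform distribution on the rows of $A$, which has at most $4n$ columns. ∎

## 3 Conclusions and Open Problems

At every fixed distortion, binary embedding of the sphere needs neither randomness nor superlinear time. This answers the questions of [19] on the linear regime and on embedding the whole sphere, in the sense that suitable fast maps exist. It makes no claim about the circulant map itself. Several questions remain.

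- **Optimal distortion.** Our deterministic bound is $\delta^{-3}n$, while random sampling gives $\delta^{-2}n$. Can the gap be closed?
- **Small distortion.** The construction searches exhaustively for a few objects whose size depends only on $\delta$. The search is very expensive, so our results are not a practical recipe. Can the construction time be polynomial in $1/\delta$?
- **Hyperplanes.** Does Theorem 2.2 hold with a linear $F$?

We now fix notation. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Scalar functions act on vectors entrywise, and $\mathrm{sgn}(0)=1$. We write $u^\pm=\max\{\pm u,0\}$. *Clipping at level $s$* is the nearest-point projection onto the cube $[-s,s]^m$. The quoted results on expanders and sampling are stated in Appendix A.

## 4 Controlling the Coherence of the Whole Sphere

A unit vector has few large entries, so these can be moved into a much smaller space. We repeat this operation, flatten the resulting pieces using the room that was saved, and recombine them.

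### 4.1 Separating and compressing the large entries

A hard threshold would send two nearly equal entries in orthogonal directions. We therefore turn gradually from one direction to the other.

**Lemma 4.1.** *Let $L\ge1$ be an integer and $\tau>0$. There are continuous piecewise linear functions $\alpha,\beta:\mathbb R\to\mathbb R$, with $O(L)$ pieces, such that $|\alpha|\le2^L\tau$, $\beta=0$ on $[-\tau,\tau]$, $\alpha(u)^2+\beta(u)^2\le u^2$, and*
$$|\alpha(u)\alpha(v)+\beta(u)\beta(v)-uv|\le6L^{-2}(u^2+v^2).$$

**Proof.** Let $\omega_\ell=(\cos\frac{\pi\ell}{2L},\sin\frac{\pi\ell}{2L})$. Define an odd curve $\Gamma=(\alpha,\beta)$ by
$$\Gamma(u)=u\omega_0\ \ (0\le u\le\tau),\qquad\Gamma(2^\ell\tau)=2^\ell\tau\omega_\ell\ \ (0\le\ell\le L),\qquad\Gamma(u)=u\omega_L\ \ (u\ge2^L\tau),$$
and interpolate linearly between consecutive points $2^\ell\tau$. For $u\ne0$, the vector $\Gamma(u)/u$ is a convex combination of $\omega_\ell$ and $\omega_{\ell+1}$, where $\ell$ is $\lfloor\log_2(|u|/\tau)\rfloor$ truncated to $[0,L-1]$. The first three claims follow.

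Suppose $|u|\ge|v|>0$ and put $r=\log_2|u/v|$. The indices used for $u$ and $v$ differ by at most $r+2$. Since $1-\cos\theta\le\theta^2/2$,
$$|\langle\Gamma(u),\Gamma(v)\rangle-uv|\le|uv|\frac{\pi^2(r+2)^2}{8L^2}=\frac{\pi^2}8\,2^{-r}(r+2)^2\,\frac{u^2}{L^2}\le\frac{6u^2}{L^2}.\qquad∎$$

**Lemma 4.2.** *There is an absolute constant $L_*\ge2$ with the following property. Let $L\ge L_*$ be an integer and let $M\ge2^L$ be a power of two. There are maps $\mathrm{lo}:\mathbb R^M\to\mathbb R^M$ and $\mathrm{hi}:\mathbb R^M\to\mathbb R^{M2^{-L}}$ such that, for $\|x\|,\|y\|\le1$,*
$$\|\mathrm{lo}(x)\|_\infty\le4^L/\sqrt M,\qquad\|\mathrm{lo}(x)\|^2+\|\mathrm{hi}(x)\|^2\le\|x\|^2,$$
$$|\langle\mathrm{lo}(x),\mathrm{lo}(y)\rangle+\langle\mathrm{hi}(x),\mathrm{hi}(y)\rangle-\langle x,y\rangle|\le15L^{-2}.$$
*They are computed by a circuit of depth $O(L)$. One can have either size $4^LM$ and construction time $M^C$, or size $L^CM$ and construction time $C_LM^C$.*

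**Proof.** Apply Lemma 4.1 with $\tau=2^L/\sqrt M$, and set $\mathrm{lo}(x)=\alpha(x)$. The vector $\beta(x)$ has at most $M4^{-L}$ nonzero entries.

Take either graph of Theorem A.1, with $t=L$ and $\eta=L^{-4}$. For large $L_*$, its degree satisfies $d\le c\eta2^L/2$, where $c\le1$ is the constant of that theorem. Hence all left sets of size at most $2M4^{-L}$ expand. For each right vertex $w$, define
$$P(u)_w=d^{-1/2}\Big(\max_{i\sim w}u_i^+-\max_{i\sim w}u_i^-\Big),$$
with empty maxima equal to zero. Set $\mathrm{hi}(x)=P(\beta(x))$. The two maps use $O(M(L+d))$ gates, in depth $O(\log(Ld))$. Since $P(u)_w^2\le d^{-1}\sum_{i\sim w}u_i^2$, we have $\|P(u)\|\le\|u\|$. Only the inner product estimate remains.

Let $u=\beta(x)$, $v=\beta(y)$ and $p_i=u_i^2+v_i^2$. List the vertices with $p_i>0$ in decreasing order of $p_i$, and list their edges in the same order. Call an edge *late* if an earlier edge has the same right endpoint. By expansion, the first $r$ vertices have at most $\eta dr$ late edges, for every $r$. Summation by parts gives
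$$\frac1d\sum_{\text{late edges }(i,w)}p_i\le\eta\sum_ip_i\le2\eta.\tag{4.1}$$

Put $u^\circ_w=u_i/\sqrt d$ if $(i,w)$ is the first listed edge at $w$, and $u^\circ_w=0$ if there is none. Define $v^\circ$ likewise. Both vectors have norm at most one, and (4.1) gives $|\langle u^\circ,v^\circ\rangle-\langle u,v\rangle|\le\eta$.

Let $s_w$ be the largest $|u_i|$ over the late edges at $w$. The late edges raise each of the two maxima in $P(u)_w$ by an amount in $[0,s_w]$. Hence $|P(u)_w-u^\circ_w|\le s_w/\sqrt d$. The same holds for $v$, so (4.1) yields
$$\|P(u)-u^\circ\|^2+\|P(v)-v^\circ\|^2\le2\eta.$$
Consequently $|\langle P(u),P(v)\rangle-\langle u,v\rangle|\le2\sqrt\eta+\eta\le3L^{-2}$. Lemma 4.1 contributes a further $12L^{-2}$. ∎

### 4.2 Fourth moment estimates

For $z\in\mathbb R^M$, put
$$\kappa(z)=\Big(M\sum_iz_i^4\Big)^{1/2},\qquad\text{so that}\qquad\kappa(z)\le\sqrt M\,\|z\|_\infty\|z\|.$$

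**Lemma 4.3.** *Let $M$ be a power of four and $\lambda\in(0,1/2]$. There is a linear isometry $S$ on $\mathbb R^M$ such that*
$$\kappa(Sz)\le\sqrt3\,\big(\|z\|^2+\lambda\kappa(z)\big).$$
*Its output dimension is a power of two. This dimension and its circuit size are at most $\lambda^{-C}M$. Its depth is $O(\log(1/\lambda))$, and it is constructed in time $(M/\lambda)^C$.*

**Proof.** Take $\pi_1,\dots,\pi_\Delta$ and the averaging operator $\mathcal M$ from Theorem A.2. Let $\Omega$ be a list of $\Delta^4$ vectors in $\{\pm1\}^\Delta$ whose coordinates are uniform and four-wise independent. Such a list is given by one bit of the values of all polynomials of degree at most three over $\mathbb F_\Delta$. Set
$$(Sz)_{w,\sigma}=(\Delta|\Omega|)^{-1/2}\sum_{a=1}^\Delta\sigma_az_{\pi_a(w)},\qquad w\le M,\ \sigma\in\Omega.$$
Let $e=\mathcal M(z^2)$. The second and fourth moments of a sum with random signs give
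$$\sum_\sigma(Sz)_{w,\sigma}^2=e_w,\qquad\sum_\sigma(Sz)_{w,\sigma}^4\le3e_w^2/|\Omega|.$$
Thus $S$ is an isometry and $\kappa(Sz)\le\sqrt{3M}\,\|e\|$. Splitting $z^2$ into its constant and mean-zero parts gives $\sqrt M\|e\|\le\|z\|^2+\lambda\kappa(z)$. ∎

The next statement is a form of Bonami's two-point inequality [4].

**Lemma 4.4.** *For $y,w\in\mathbb R^M$, let $y\sqcup w=2^{-1/2}(y+w,\,y-w)\in\mathbb R^{2M}$. The map $(y,w)\mapsto y\sqcup w$ is orthogonal, and $\kappa(y\sqcup w)\le\kappa(y)+3\kappa(w)$.*

**Proof.** Orthogonality is immediate. By Cauchy–Schwarz,
$$\kappa(y\sqcup w)^2=M\sum_i(y_i^4+6y_i^2w_i^2+w_i^4)\le(\kappa(y)+3\kappa(w))^2.\qquad∎$$

### 4.3 Finalizing the Proof of Theorem 2.3

Pad with zeros so that $n$ is a power of two. This at most doubles $n$, and we shall take $m=2n$. Let $L$ be the least integer with $L\ge L_*$ and $42L^{-2}\le\varepsilon$. Put $L_0=aL$ and $L_j=jL$ for $j\ge1$. The absolute integer $a\ge1$ is chosen below.

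**• Splitting.** Start with a unit vector $h^{(0)}=x$ and with $n_0=n$. While $n_j\ge2^{L_j}$, apply Lemma 4.2 with parameters $n_j,L_j$, and set
$$x^{(j)}=\mathrm{lo}(h^{(j)}),\qquad h^{(j+1)}=\mathrm{hi}(h^{(j)}),\qquad n_{j+1}=n_j2^{-L_j}.$$
At the first $J$ with $n_J<2^{L_J}$, set $x^{(J)}=h^{(J)}$. Then
$$\|x^{(j)}\|_\infty\le4^{L_j}/\sqrt{n_j}\quad(0\le j\le J),\qquad\sum_j\|x^{(j)}\|^2\le1.\tag{4.2}$$
For $j=J$, the first bound holds because its right side exceeds one. For two unit vectors, the errors of the stages add up to
$$\Big|\sum_j\langle x^{(j)},y^{(j)}\rangle-\langle x,y\rangle\Big|\le15\sum_jL_j^{-2}\le40L^{-2}.\tag{4.3}$$
We use the circuit of size $L_0^Cn$ at stage $0$, and the circuit of size $4^{L_j}n_j$ at each later stage.

**• Spreading.** For $1\le j\le J$, pad $x^{(j)}$ to a power of four and apply Lemma 4.3 with $\lambda=8^{-L_j}$. Call the result $w^{(j)}$. By (4.2), the padded vector has $\kappa\le\sqrt2\,4^{L_j}$. Hence
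$$\kappa(w^{(j)})\le\sqrt3\,\big(\|x^{(j)}\|^2+2^{-j}\big).\tag{4.4}$$
There is an absolute constant $C_1$, independent of $a$, such that the dimension of $w^{(j)}$ and the number of gates spent on index $j$ are at most
$$n_j2^{C_1jL}=n\,2^{-L(a+j(j-1)/2-C_1j)}.$$
Choose $a\ge\max_{j\ge1}\{(C_1+1)j-j(j-1)/2\}$. The last display is then at most $n2^{-j}$.

The duplication $w\mapsto2^{-1/2}(w,w)$ preserves inner products and $\kappa$. We may therefore assume that $w^{(j)}$ has dimension exactly $n2^{-j}$. Finally, put $w^{(0)}=x^{(0)}\in\mathbb R^n$. By (4.2), $\kappa(w^{(0)})\le4^{aL}$.

**• Merging.** Put $z^{(J+1)}=0\in\mathbb R^{n2^{-J}}$, and define $z^{(j)}=z^{(j+1)}\sqcup w^{(j)}$ for $j=J,\dots,0$. The vector $z=z^{(0)}\in\mathbb R^m$ is the image of $(x^{(0)},\dots,x^{(J)})$ under a fixed linear isometry. Hence $\|z\|\le1$, and the inner products of such vectors obey the estimate (4.3). Lemma 4.4 and (4.4) give
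$$\kappa(z)\le3\cdot4^{aL}+6\sqrt3\le4^{aL+1}.$$

Let $K=4^{aL+1}L^2$, and let $\Psi(x)$ be $z$ clipped at level $K/\sqrt m$. Then
$$\|z-\Psi(x)\|^2\le\sum_{|z_i|>K/\sqrt m}z_i^2\le\kappa(z)^2/K^2\le L^{-4}.$$
Clipping therefore changes inner products by at most $2L^{-2}$, which proves (2.1). Also $K\le e^{C/\sqrt\varepsilon}$.

Stage $0$ uses at most $\varepsilon^{-C}n$ gates. All other steps together use $O(\sum_jn2^{-j})=O(n)$ gates and are constructed in time $n^C$. The depth is $O(\log n)$, because $\sum_{j<J}L_j\le\log_2n$ and the spreading steps run in parallel. ∎

## 5 On binary embedding of incoherent vectors

Call a unit vector in $\mathbb R^m$ *$(K,\eta)$-flat* if it lies within Euclidean distance $\eta$ of the cube $[-K/\sqrt m,K/\sqrt m]^m$. Throughout this section, $K\ge1$ and $\delta\in(0,1/2)$ are rational.

**Theorem 5.1.** *There is a matrix $A$ with $m$ columns such that $x\mapsto\mathrm{sgn}(Ax)$ has distortion $C\delta$ on the $(K,\delta^2)$-flat vectors. It is computed by an explicit circuit whose depth is bounded in terms of $K$ and $\delta$. One can have either:*

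*(a) at most $C\delta^{-3}m$ rows and size at most $(K/\delta)^Cm$; or*

*(b) at most $C\delta^{-4}\log(K/\delta)\,m$ rows and size at most $(\delta^{-1}\log(eK))^Cm$.*

We cut the vector into blocks of nearly equal energy and embed each block separately. For a linear isometry $E=(E_1,\dots,E_W):\mathbb R^m\to(\mathbb R^D)^W$, define the imbalance
$$b_E(z)=\Big(\sum_{w=1}^W\big(\|E_wz\|-\|z\|/\sqrt W\big)^2\Big)^{1/2}.$$
This function is $2$-Lipschitz. We call $E$ a *$(K,\delta)$-equalizer* if $b_E(z)^2\le\delta$ whenever $\|z\|\le1$ and $\|z\|_\infty\le K/\sqrt m$.

### 5.1 Averaging the block angles

An equalizer controls a typical block only to accuracy $\sqrt\delta$. However, the first-order errors cancel in the average, because $E$ is an isometry.

**Lemma 5.2.** *Let $E$ be a $(2K/\delta,\delta)$-equalizer, and let $x,y$ be $(K,\delta^2)$-flat. Put $\theta_w=\mathrm{ang}(E_wx,E_wy)$. If either argument vanishes, let $\theta_w$ be any number in $[0,1]$. Then*
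$$\Big|\frac1W\sum_w\theta_w-\mathrm{ang}(x,y)\Big|\le C\delta.$$

**Proof.** Replacing $y$ by $-y$ if necessary, assume $\langle x,y\rangle\ge0$. A unit vector $e=sx+s'y$ with $|s|+|s'|\le2/\delta$ is $(2K/\delta,2\delta)$-flat. Comparing it with its clipped version gives
$$b_E(e)^2\le(\sqrt\delta+4\delta)^2\le16\delta.\tag{5.1}$$

Suppose first that $\|x-y\|<\delta$. By (5.1), all but a $64\delta$ fraction of the blocks have $\|E_wx\|\ge1/(2\sqrt W)$. Using $\mathrm{ang}(u,v)\le\|u-v\|/\|u\|$, we find
$$\frac1W\sum_w\theta_w\le64\delta+\frac2{\sqrt W}\sum_w\|E_w(x-y)\|\le66\delta.$$
Since $\mathrm{ang}(x,y)\le\delta$, the claim follows.

Now suppose $\|x-y\|\ge\delta$. Let $e_1,e_2$ be the normalizations of $x+y$ and $x-y$, which are orthogonal. Let $e_3=(e_1+e_2)/\sqrt2$. All three vectors satisfy (5.1). Define
$$\Sigma_w=W\big(\langle E_we_i,E_we_j\rangle\big)_{i,j\le2},\qquad s_{w,i}=W\|E_we_i\|^2,\qquad t_w=\|\Sigma_w-I\|.$$
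Since $E$ is an isometry, $W^{-1}\sum_w\Sigma_w=I$. Polarization gives $t_w\le3\max_{i\le3}|s_{w,i}-1|$. Also, $\min\{|s-1|,|s-1|^2\}\le9(\sqrt s-1)^2$ for all $s\ge0$. Therefore (5.1) implies
$$\frac1W\sum_w\min\{t_w,t_w^2\}\le C\delta.\tag{5.2}$$

Write $x,y$ in the basis $e_1,e_2$. For $g\sim\mathcal N(0,\Sigma)$ in $\mathbb R^2$, put $\psi(\Sigma)=\mathbb P(\langle g,x\rangle\langle g,y\rangle<0)$. Then $\psi(I)=\mathrm{ang}(x,y)$, and $\psi(\Sigma_w)=\theta_w$ whenever $\Sigma_w$ is invertible.

On the set $\|\Sigma-I\|\le1/2$, the first two derivatives of the Gaussian density with respect to $\Sigma$ are bounded in $L^1(\mathbb R^2)$. So the first two derivatives of $\psi$ are bounded there, uniformly in $x,y$. Let $\Lambda$ be the derivative of $\psi$ at $I$. We obtain
$$|\theta_w-\mathrm{ang}(x,y)-\Lambda(\Sigma_w-I)|\le C\min\{t_w,t_w^2\}.$$
For $t_w\le1/2$, this is Taylor's theorem. For $t_w>1/2$, it holds because the left side is at most $1+Ct_w$. Averaging over $w$ removes the linear term, and (5.2) completes the proof. ∎

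### 5.2 Two equalizers

**Lemma 5.3.** *For all integers $\Delta,d\ge1$, there is a linear isometry $V=(V_1,\dots,V_\Delta):\mathbb R^\Delta\to(\mathbb R^d)^\Delta$ with $b_V(z)^2\le C\|z\|^2/d$ for every $z$.*

**Proof.** Let $G$ be a $\Delta d\times\Delta$ standard Gaussian matrix. For $u\in(\mathbb R^d)^\Delta$, put $\phi(u)=(\sum_a(\|u_a\|-\sqrt d)^2)^{1/2}$. This function is $1$-Lipschitz. Since $(r-\sqrt d)^2\le(r^2-d)^2/d$ for $r\ge0$, we have $\mathbb E\,\phi(Gz)^2\le2\Delta$ for unit $z$.

We bound the increments as in Schechtman [22]. For unit $z,z'$, the vectors $u=(z+z')/2$ and $v=(z-z')/2$ are orthogonal, so $Gu$ and $Gv$ are independent. Given $Gu$, the difference $\phi(Gu+Gv)-\phi(Gu-Gv)$ is an odd $2$-Lipschitz function of $Gv$. By Gaussian concentration, it is subgaussian with parameter $\|z-z'\|$. Dudley's inequality [27] now gives $\mathbb E\sup_{\|z\|=1}\phi(Gz)\le C\sqrt\Delta$.

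Fix a $G$ with $\sup_{\|z\|=1}\phi(Gz)\le C\sqrt\Delta$. Since $|\,\|Gz\|-\sqrt{\Delta d}\,|\le\phi(Gz)$, the singular values of $G/\sqrt{\Delta d}$ are within $C/\sqrt d$ of one. Its polar factor $V$ is therefore an isometry with $\|V-G/\sqrt{\Delta d}\|\le C/\sqrt d$. The triangle inequality gives $b_V(z)\le2C/\sqrt d$ for unit $z$. ∎

**Lemma 5.4.** *There are $(K,\delta)$-equalizers on $\mathbb R^m$ of the following two kinds. In both, the block dimension $D$ depends only on $K$ and $\delta$.*

*(a) For $m\ge(K/\delta)^C$: one with $WD\le Cm/\delta$, $D\le(K/\delta)^C$ and size at most $(K/\delta)^Cm$.*

*(b) For $t=\lceil C\delta^{-2}\log(K/\delta)\rceil$ and $m\ge8^t$: one with $D=t8^{t-1}$, for which $WD$ and the size are at most $4tm$.*

**Proof.** In each case we pad to a dimension $m'\le4m$. We must then treat vectors with $\|z\|\le1$ and $\|z\|_\infty\le2K/\sqrt{m'}$.

(a) Let $\Delta$ be the degree in Theorem A.2 for $\lambda=\delta/(8K)$. Take $m'=W\Delta$ with $W$ a power of four, and write $z=(z_1,\dots,z_W)$ with $z_v\in\mathbb R^\Delta$. Take $V$ from Lemma 5.3, with $d=O(1/\delta)$ so large that $b_V(u)^2\le\delta\|u\|^2/4$. Define
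$$E_wz=\big(V_az_{\pi_a(w)}\big)_{a\le\Delta}\in\mathbb R^{\Delta d}.$$
Each $V_az_v$ appears in exactly one block, so $E$ is an isometry. Let $p_v=\|z_v\|^2\le4K^2/W$ and $q=\mathcal Mp$. The triangle inequality within each block gives
$$\sum_w(\|E_wz\|-\sqrt{q_w})^2\le\sum_vb_V(z_v)^2\le\delta/4.$$
Using $(\sqrt r-\sqrt s)^2\le|r-s|$, we also have
$$\sum_w\big(\sqrt{q_w}-\|z\|/\sqrt W\big)^2\le\sum_w\big|q_w-\|z\|^2/W\big|\le\lambda\sqrt W\,\|p\|\le2K\lambda=\delta/4.$$
Together these give $b_E(z)\le\sqrt\delta$.

(b) Take $m'=W8^{t-1}$ with $W$ a power of four. Index the coordinates by the walks with $t$ vertices in the $8$-regular graph of Theorem A.2. For each visit of walk $i$ to vertex $w$, place a copy of $z_i/\sqrt t$ in block $w$. This is an isometry, and every block has dimension $t8^{t-1}$.

Fix a set $U$ of vertices. At most a fraction $2e^{-c\delta^2t}$ of the walks spend more than a fraction $|U|/W+\delta/4$ of their time in $U$. Hence
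$$\sum_{w\in U}\big(\|E_wz\|^2-\|z\|^2/W\big)\le\delta/4+8K^2e^{-c\delta^2t}\le\delta/2.$$
The sum over all $w$ is zero. Taking $U$ to be the set of positive terms yields
$$b_E(z)^2\le\sum_w\big|\|E_wz\|^2-\|z\|^2/W\big|\le\delta.\qquad∎$$

### 5.3 Finalizing the Proof of Theorem 5.1

**• Part (a).** Take the $(2K/\delta,\delta)$-equalizer of Lemma 5.4(a). By Lemma A.3, there is a matrix $G$ with at most $C\delta^{-2}D$ rows whose signs have distortion $\delta$ on $\mathbb R^D\setminus\{0\}$. Define
$$Ax=(GE_1x,\dots,GE_Wx).\tag{5.3}$$
The normalized Hamming distance is the average of the normalized Hamming distances of the blocks. Lemma 5.2 therefore gives distortion $C\delta$. There are at most $C\delta^{-2}WD\le C\delta^{-3}m$ rows, and the size is at most $(K/\delta)^Cm$. If $m$ is below the threshold of Lemma 5.4(a), apply Lemma A.3 directly in dimension $m$. The same bounds hold.

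**• A faster block matrix.** We claim that, for every $D$, the matrix $G$ can be chosen with distortion $C\delta$, at most $C\delta^{-2}D$ rows, and circuit size $D(\delta^{-1}\log(eD))^C$.

We may assume that $D$ is a power of two. Put $\xi=\delta^4/25$ and $B=\xi^{-1/2}$. In the notation of Theorem A.4, let
$$Tz=(qD)^{-1/2}(HG_1z,\dots,HG_qz),\qquad\text{so that}\qquad T^*T=\frac1q\sum_jG_j^2.$$
Apply that theorem to the $1$-Lipschitz function $\min\{u^2,B^2\}/(2B)$, with accuracy $\xi/(2B)$. Note that $\mathbb E\min\{g^2,B^2\}\ge1-3\xi$ for a standard normal $g$. Apply also Bernstein's inequality to the diagonal entries of $T^*T$. For some $q\le(\delta^{-1}\log(eD))^C$, we obtain a realization such that
$$\|T^*T-I\|\le\xi,\qquad\|z'\|^2\ge1-4\xi\quad\text{for every unit }z,\tag{5.4}$$
where $z'$ is $Tz$ clipped at level $B/\sqrt{qD}$.

Now $\|Tz-z'\|^2\le\|Tz\|^2-\|z'\|^2\le5\xi$, so $Tz/\|Tz\|$ is $(2B,\delta^2)$-flat. By Lemma A.5, $T$ changes angles by at most $\delta$. Compose $T$ with the matrix of part (a) for $K=2B$. The signs of the product have distortion $C\delta$, and the fast Hadamard transform gives the stated size. Finally, apply Lemma A.3 to the uniform distribution on the rows of the product. It shows that $C\delta^{-2}D$ of the rows suffice, which proves the claim.

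**• Part (b).** Use this $G$ in (5.3), with the $(2K/\delta,\delta)$-equalizer of Lemma 5.4(b). There are at most $C\delta^{-2}tm$ rows, and $\log D=O(t)$ gives the size bound. If $m<8^t$, use the claim directly in dimension $m$.

**• Explicitness.** The objects obtained above by probabilistic arguments are $V$, $G$, $T$ and a selection of rows. Their dimensions are bounded in terms of $K$ and $\delta$ alone. Their required properties are first-order statements over the reals with algebraic coefficients. This is clear for Lemma 5.3 and for (5.4). For distortion, the normalized Hamming distance takes finitely many rational values. For each value, the requirement places the inner product of two unit vectors between two cosines of rational multiples of $\pi$.

Real quantifier elimination [2] therefore finds such objects, with algebraic entries, in time depending only on $K$ and $\delta$. The circuit consists of copies of them, wired according to the graphs of Theorem A.2. So it is explicit, and its depth is bounded independently of $m$. ∎

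## 6 Final distortion analysis

We can now prove Theorem 2.2.

**Proof.** We may assume that $\delta$ is rational. Apply Theorem 2.3 with $\varepsilon=\delta^2$. Since $\|\Psi(x)\|^2\ge1-\delta^2$, every normalized image $\Psi(x)/\|\Psi(x)\|$ is $(K,0)$-flat, for an integer $K\le e^{C/\delta}$. By Lemma A.5,
$$|\mathrm{ang}(\Psi(x),\Psi(y))-\mathrm{ang}(x,y)|\le2\delta.$$
Take $A$ from Theorem 5.1 and put $F(x)=A\Psi(x)$. Signs are unchanged by positive scaling, so the circuit need not normalize $\Psi(x)$. The total distortion is $C\delta$. Substituting $m\le4n$ and $\log K\le C/\delta$ into the two parts of Theorem 5.1 gives the bounds (a) and (b). Replacing $\delta$ by $\delta/C$ finishes the proof. ∎

## 7 Optimality of the coherence bound

We prove Theorem 2.4. On Gaussian inputs, an almost isometry correlates with a linear isometry. The correlation decays only slowly as the input becomes sparser, which forces large entries.

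**Proof.** Let $\rho=\sup_x\|\Psi(x)\|_\infty$ and $\eta=2\varepsilon\le1/25$. Precompose $\Psi$ with rounding to a finite $\varepsilon/2$-net of the sphere. This makes it measurable, and (2.1) then holds with error $\eta$. Define
$$\Phi(x)=\frac{\|x\|}2\Big(\Psi\big(x/\|x\|\big)-\Psi\big(-x/\|x\|\big)\Big),\qquad\Phi(0)=0.$$
The map $\Phi$ is odd and satisfies
$$\|\Phi(x)\|_\infty\le\rho\|x\|,\qquad|\langle\Phi(x),\Phi(y)\rangle-\langle x,y\rangle|\le\eta\|x\|\|y\|.\tag{7.1}$$
Expanding the square and using (7.1) gives
$$\|\Phi(x+y)-\Phi(x)-\Phi(y)\|^2\le\eta\big(\|x+y\|+\|x\|+\|y\|\big)^2\le8\eta(\|x\|^2+\|y\|^2).\tag{7.2}$$

**• Correlation with a linear isometry.** Let $g\sim\mathcal N(0,I_n)$ and $B=\mathbb E\,\Phi(g)g^*$. Then $Bg$ is the first-degree Hermite component of $\Phi(g)$. All other components have degree at least three, since $\Phi$ is odd. Let $g'$ be a standard Gaussian vector with $\mathbb E\,g'g^*=I/2$. By (7.1),
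$$\Big(\frac12-\eta\Big)n\le\mathbb E\langle\Phi(g),\Phi(g')\rangle\le\frac12\|B\|_F^2+\frac18\big((1+\eta)n-\|B\|_F^2\big).$$
Thus $\|B\|_F^2\ge(1-3\eta)n$.

Let $\Pi$ be the projection onto the right singular vectors of $B$ with singular value above $\sqrt2$, and let $r$ be its rank. The first-degree component of $\Phi(g)-\Phi(g-2\Pi g)$ is $2B\Pi g$. Hence
$$4\|B\Pi\|_F^2\le\mathbb E\|\Phi(g)-\Phi(g-2\Pi g)\|^2\le4r+4\eta n.$$
Since $2r\le\|B\Pi\|_F^2$, we get $\|B\Pi\|_F^2\le2\eta n$. The remaining singular values therefore sum to at least $(1-5\eta)n/\sqrt2\ge n/2$.

Let $U\in\mathbb R^{m\times n}$ be a polar factor of $B$ with orthonormal columns, and let $z\sim\mathcal N(0,I_m)$. The vector $U^*z$ is standard Gaussian and independent of $z-UU^*z$. Consequently
$$\mathbb E\langle\Phi(U^*z),z\rangle=\mathrm{trace}(U^*B)\ge n/2.\tag{7.3}$$

**• Passing to sparse inputs.** Halve $\{1,\dots,m\}$ repeatedly. This gives partitions $\mathcal P_s$ into $2^s$ possibly empty sets, each of size at most $\lceil m2^{-s}\rceil$. Let $z_I$ agree with $z$ on $I$ and vanish elsewhere, and put
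$$Y_s=\sum_{I\in\mathcal P_s}\Phi(U^*z_I).$$
For every $s$, we have $\sum_{I\in\mathcal P_s}\mathbb E\|U^*z_I\|^2=\|U\|_F^2=n$.

The difference $Y_s-Y_{s+1}$ is a sum over $I\in\mathcal P_s$ of odd functions of the independent vectors $z_I$. These terms are orthogonal in $L^2$, and each is bounded by (7.2). Hence $\mathbb E\|Y_s-Y_{s+1}\|^2\le8\eta n$, and
$$|\mathbb E\langle Y_s-Y_{s+1},z\rangle|\le\sqrt{8\eta nm}.$$
Take $t=\lfloor\sqrt{n/(128\eta m)}\rfloor$. Summing over $s<t$ and using (7.3) gives $\mathbb E\langle Y_t,z\rangle\ge n/4$.

On the other hand, independence, (7.1) and Cauchy–Schwarz give
$$\mathbb E\langle Y_t,z\rangle=\sum_{I\in\mathcal P_t}\mathbb E\langle\Phi(U^*z_I),z_I\rangle\le\rho\sum_{I\in\mathcal P_t}\mathbb E\,\|U^*z_I\|\,\|z_I\|_1\le\rho\sqrt n\,\Big(\sum_{I\in\mathcal P_t}|I|^2\Big)^{1/2}.$$
Since $\sum_I|I|^2\le m\lceil m2^{-t}\rceil$, we conclude that
$$\rho\ge\frac1{4\sqrt2}\sqrt{\frac nm}\,\min\Big\{1,\frac{2^{t/2}}{\sqrt m}\Big\}.\qquad∎$$

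## A Standard results

**Theorem A.1 (Lossless expanders [5, Section 7]).** *Let $M$ be a power of two, let $t$ be an integer with $2\le t\le\log_2M$, and let $\eta\in(0,1/2)$. There is a bipartite multigraph with $M$ left vertices, $M2^{-t}$ right vertices and left degree $d$, in which every left set $S$ with $|S|\le c\eta M2^{-t}/d$ has at least $(1-\eta)d|S|$ neighbors. It can be constructed deterministically with either*

- *$d\le\exp(C\log^3(t/\eta))$, in time $(Md/\eta)^C$; or*
- *$d\le(t/\eta)^C$, in time $C_{t,\eta}M^C$.*

**Theorem A.2 (Spectral expanders).** *Let $W$ be a power of four. The Margulis–Gabber–Galil graph on $W$ vertices is $8$-regular and is given by eight explicit permutations. Its nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8$ [12, Section 8]. It has the following two properties.*

- *For $\lambda\in(0,1/2]$, a power of the graph gives permutations $\pi_1,\dots,\pi_\Delta$ such that $(\mathcal Mp)_w=\Delta^{-1}\sum_ap_{\pi_a(w)}$ has norm at most $\lambda$ on mean-zero vectors. Here $\Delta\le\lambda^{-C}$ is a power of eight that depends only on $\lambda$.*
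- *Let $U$ be a vertex set. The fraction of time that a uniformly random walk with $t$ vertices spends in $U$ exceeds $|U|/W+\eta$ with probability at most $2e^{-c\eta^2t}$ [10].*

**Lemma A.3.** *Let $a_1,\dots,a_k$ be independent samples from any distribution on $\mathbb R^D$, with $k\ge C\delta^{-2}D$. With probability at least $1-e^{-c\delta^2k}$, for all $x,y\in\mathbb R^D$,*
$$\Big|\frac1k\#\{i:\mathrm{sgn}\langle a_i,x\rangle\ne\mathrm{sgn}\langle a_i,y\rangle\}-\mathbb P\big(\mathrm{sgn}\langle a_1,x\rangle\ne\mathrm{sgn}\langle a_1,y\rangle\big)\Big|\le\delta.$$
*For the standard Gaussian distribution and nonzero $x,y$, the last probability equals $\mathrm{ang}(x,y)$.*

**Proof.** The events are symmetric differences of two halfspaces, and these form a class of VC dimension $O(D)$. The first claim is the uniform convergence theorem for VC classes [23, Theorem 6.8]. The second follows from rotation invariance. ∎

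**Theorem A.4 ([6, Theorem 1.1]).** *Let $H$ be the $D\times D$ Walsh–Hadamard matrix with entries $\pm1$. Let $G_1,\dots,G_q$ be diagonal matrices with independent standard normal diagonal entries. Let $h:\mathbb R\to\mathbb R$ be $1$-Lipschitz, let $\eta\in(0,1/2)$, and suppose $q\ge C\eta^{-2}\log^5(D/\eta)$. With probability at least $3/4$, every unit vector $z$ satisfies*
$$\Big|\frac1{qD}\sum_{j\le q}\sum_{i\le D}h\big((HG_jz)_i\big)-\mathbb E\,h(g)\Big|\le\eta,\qquad g\sim\mathcal N(0,1).$$

**Lemma A.5.** *Let $x,y$ be unit vectors. Suppose the Gram matrix of $u,v$ differs from that of $x,y$ by at most $\varepsilon\le1/2$ in each entry. Then $|\mathrm{ang}(u,v)-\mathrm{ang}(x,y)|\le2\sqrt\varepsilon$.*

**Proof.** The cosines of the two angles differ by at most $2\varepsilon/(1-\varepsilon)\le4\varepsilon$. Also $|\arccos s-\arccos s'|\le\pi\sqrt{|s-s'|/2}$ on $[-1,1]$. ∎
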